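\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{thr}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prp}{Proposition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\FS}{\{0,1\}^*}
\newcommand{\IS}{\{0,1\}^\infty}
\newcommand{\K}{\mathbf{K}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\dbar}{\overline{\mathbf{d}}}
\newcommand{\Dbar}{\overline{\mathbf{D}}}

\title{Outliers by Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In algorithmic information theory, an outlier is a point of large randomness
deficiency. Epstein proved that for computable probability measures $\mu$ and
$\lambda$ on the Cantor space, with $\lambda$ non-atomic, the sequences of
$\mu$-deficiency above $n$ have $\lambda$-measure more than
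$2^{-n-\K(n,\mu,\lambda)-O(1)}$. Hence ergodic dynamics on such a $\lambda$
visit outliers of every size. The known proof goes through mutual information
with the halting sequence. We obtain the same bound, with an absolute constant,
from the pigeonhole principle and the maximality of the algorithmic
probability. We also give a short greedy proof of Epstein's double exponential
outlier theorem for computable sampling methods that halt with probability 1.
\end{abstract}

\section{Introduction}

Let $\m$ be the algorithmic probability and $\K$ the prefix-free Kolmogorov
complexity. How atypical a sequence $\alpha\in\IS$ is for a computable
probability measure $\mu$ is measured by its randomness deficiency,
\[
\D(\alpha|\mu)=\log\sup_\ell\frac{\m(\alpha[0..\ell])}{\mu(\alpha[0..\ell])}.
\]
Our main purpose is a short, direct proof of the following result of Epstein
\cite{Eps22a}.

\medskip\noindent\textbf{Theorem A.} \textit{Let $\mu$ and $\lambda$ be
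computable probability measures on $\IS$, with $\lambda$ non-atomic. For every
$n\in\N$,
\[
\lambda\{\alpha:\D(\alpha|\mu)>n\}>2^{-n-\K(n,\mu,\lambda)-O(1)},
\]
where the constant depends only on the universal machine.}
\medskip

The proof in \cite{Eps22a} is by contradiction. It samples exponentially many
points from $\lambda$ and plays two theorems against each other. By
conservation of information \cite{Lev74,Ver21}, the sample is likely to have
little mutual information with the halting sequence. By \cite{Eps21}, a large
set without outliers has a lot. The second theorem rests in turn on
stochasticity, left-total machines and random hitting sets. The same template
is used in the later papers \cite{Eps22b,Eps23}. Section 4.2 of \cite{Eps22a}
has a shorter argument, based on Theorem B below, but it yields only a variant,
with a different deficiency and with constants that depend on the measures.

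Our proof uses neither theorem and takes no sample. Cut the space into $N$
blocks of roughly equal $\lambda$-measure. One block has $\mu$-measure at most
$1/N$. Such a block can be found by an algorithm, so for large $N$ all of its
points are outliers. Kraft's inequality determines how large $N$ has to be, and
this accounts for the term $\K(n,\mu,\lambda)$. We know of no earlier direct
proof of Theorem A.

\subsection{Outliers}

By a sampling method we mean a randomized algorithm $A$ which, given $N$, halts
with probability 1 and outputs a set $A(N)$ of exactly $N$ strings. For a
uniformly computable sequence $P=(P_n)$ of probability measures on strings,
$\dbar_n(x|P)$ denotes the probability bounded deficiency of $x$ with respect to
$P_n$; see Section~\ref{sec:conv}. The outlier theorem of \cite{Eps21} was
sharpened in \cite{Eps22a} to the following form.

\medskip\noindent\textbf{Theorem B.} \textit{For each such $A$ and $P$ there is
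a constant $c$ such that, for all $n,k\in\N$,
\[
\Pr\Big(\max_{x\in A(2^n)}\dbar_n(x|P)>n-k-c\Big)\geq 1-2e^{-2^k}.
\]}

The proof in \cite{Eps22a} shows that a hitting set of small measure exists,
using a random set, two applications of Markov's inequality and a union bound.
It then searches for one such set for each $k$ and merges these sets into a
test. We keep the idea of turning a small hitting set into a test, but build a
single list of strings that serves all $k$ at once. The list is chosen by the
greedy rule for weighted set cover \cite{Chv79}, and its analysis is the usual
one for budgeted coverage \cite{KMN99}. The earlier proof of Theorem B is
already short, so the saving here is smaller than for Theorem A.

\subsection{Other Results}

We recover the application of Theorem A to ergodic systems, and we check that
for $\lambda=\mu$ its bound is tight up to a factor depending on $\mu$. The
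greedy proof also applies to computable methods that sample infinite sequences.

\section{Conventions}
\label{sec:conv}

Logarithms are binary and $\N=\{0,1,2,\dots\}$. The length of $x\in\FS$ is
$\|x\|$, the set of infinite extensions of $x$ is $\Gamma_x$, and
$\alpha[0..\ell]$ is the $\ell$-bit prefix of $\alpha$. For a measure $\mu$ on
$\IS$ we write $\mu(x)=\mu(\Gamma_x)$, and $\mu(S)=\sum_{x\in S}\mu(x)$ when $S$
is a set of strings of equal length. The measure is computable if some algorithm
approximates $\mu(x)$ to any requested precision. In the definition of $\D$, a
ratio with denominator 0 is $+\infty$.

Fix a universal prefix-free machine $U$. Then $\K(n,\mu,\lambda)$ is the least
length of a program $v$ with $U(v)=\langle n,i,j\rangle$, where $i$ and $j$ are
algorithms for $\mu$ and $\lambda$. The proof of Theorem A uses three textbook
facts \cite{LV08}.
\begin{enumerate}
\item \emph{Kraft's inequality.} The sum of $2^{-\|v\|}$ over the halting
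programs $v$ of $U$ is at most 1.
\item \emph{Maximality of $\m$.} Call $w:\FS\to[0,1]$ a semimeasure if
$\sum_xw(x)\leq1$. The function $\m$ is a lower semicomputable semimeasure, and
for every lower semicomputable semimeasure $w$ there is $c\in\N$ with
$\m\geq2^{-c}w$.
\item For computable $f$, $\K(f(z))\leq\K(z)+O(1)$, with a constant depending on
$f$.
\end{enumerate}
By the coding theorem, $2^{-\K}$ agrees with $\m$ up to a constant factor. So
the proof applies unchanged if $\D$ is defined with $2^{-\K}$ in place of $\m$.

Let $P=(P_n)$ be a uniformly computable sequence of probability measures on
strings. A $P$-test is a nonnegative lower semicomputable function $t(x|n)$ with
$P_n\{x:t(x|n)\geq r\}\leq1/r$ for all $n$ and all $r>0$. As in \cite{Eps22a},
we fix a $P$-test $t$ that dominates every other up to a constant factor, and
put $\dbar_n(x|P)=\log t(x|n)$. For a uniformly computable sequence
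$\mu=(\mu_n)$ of probability measures on $\IS$, the deficiency
$\Dbar_n(\alpha|\mu)$ is defined in the same way, from tests $t(\alpha|n)$ with
values in $[0,\infty]$. The two kinds of deficiency are compared in
\cite{BGHRS11}.

\section{Dynamical Systems}

We begin with the counting step, which involves no computability.

\begin{lmm}
\label{lmm:block}
Let $\mu$ and $\lambda$ be probability measures on $\IS$, with $\lambda$
non-atomic, and let $N\geq1$ be an integer. There is a set $S$ of strings of
equal length with $\lambda(S)>1/(2N)$ and $\mu(S)\leq1/N$.
\end{lmm}

\begin{proof}
For some $\ell$, every $\ell$-bit string has $\lambda(x)<1/(2N)$. Otherwise the
strings with $\lambda(x)\geq1/(2N)$ form an infinite binary tree, and an
infinite branch of it is an atom.

Put the $\ell$-bit strings into blocks one at a time, closing the current block
as soon as its $\lambda$-measure exceeds $1/(2N)$. Every block has
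$\lambda$-measure less than $1/N$. So there are more than $N$ blocks, and at
least $N$ of them are closed. They are disjoint, so some closed block has
$\mu$-measure at most $1/N$.
\end{proof}

\begin{thr}[Theorem A]
\label{thr:dyn}
For all computable probability measures $\mu$ and $\lambda$ on $\IS$ with
$\lambda$ non-atomic, and all $n\in\N$,
\[
\lambda\{\alpha:\D(\alpha|\mu)>n\}>2^{-n-\K(n,\mu,\lambda)-O(1)},
\]
where the constant depends only on $U$.
\end{thr}

\begin{proof}
Run all programs $v$ in parallel. When $v$ outputs a triple
$\langle n,i,j\rangle$, treat $i$ and $j$ as algorithms for measures $\mu$ and
$\lambda$. Search for a set $S_v$ of strings of equal length, and positive
rationals $q_v(x)$ for $x\in S_v$, such that
\begin{equation}
\label{eq:search}
\sum_{x\in S_v}q_v(x)<2^{-\|v\|},\qquad
q_v(x)>2^n\mu(x)\ \text{ for } x\in S_v,\qquad
\lambda(S_v)>2^{-n-\|v\|-2}.
\end{equation}
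The search accepts the first candidate for which the first condition holds and
the approximations returned by $i$ and $j$ confirm the other two. Wherever
$q_v(x)$ is never assigned a value, it is 0.

The first condition is checked exactly, whatever $i$ and $j$ do. So by Kraft's
inequality, $w=\sum_vq_v$ is a lower semicomputable semimeasure. Fix $c\in\N$
with $\m\geq2^{-c}w$. Since $w$ depends only on $U$, so does $c$.

Now let $n,\mu,\lambda$ be as in the theorem, and let $v$ be a shortest program
for them. Lemma~\ref{lmm:block} with $N=2^{n+\|v\|+1}$ gives a set $S$ with
$\lambda(S)>2^{-n-\|v\|-2}$ and $2^n\mu(S)<2^{-\|v\|}$. Thus \eqref{eq:search}
has a solution, and since its inequalities are strict, the search finds one.
Each $x\in S_v$ has $\m(x)\geq2^{-c}q_v(x)>2^{n-c}\mu(x)$, so each infinite
extension of $x$ has deficiency greater than $n-c$. Hence, for every $n$,
\[
\lambda\{\alpha:\D(\alpha|\mu)>n-c\}\;\geq\;\lambda(S_v)\;>\;
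2^{-n-\K(n,\mu,\lambda)-2}.
\]
Replace $n$ by $n+c$, and use $\K(n+c,\mu,\lambda)\leq\K(n,\mu,\lambda)+O(1)$.
\end{proof}

The set $\{\alpha:\D(\alpha|\mu)>n\}$ is open. Applying Birkhoff's ergodic
theorem to its indicator gives the dynamical statement of \cite{Eps22a}.

\begin{cor}
Let $\mu$ and $\lambda$ be as in Theorem~\ref{thr:dyn}, and let $T:\IS\to\IS$ be
an ergodic transformation preserving $\lambda$. For $\lambda$-almost every
$\alpha$ and every $n$, the times $i$ with $\D(T^i\alpha|\mu)>n$ have limiting
frequency greater than $2^{-n-\K(n,\mu,\lambda)-O(1)}$.
\end{cor}

A standard calculation shows that the complexity term cannot be dropped.

\begin{prp}
If $\mu$ is a computable non-atomic probability measure on $\IS$, then
\[
\mu\{\alpha:\D(\alpha|\mu)>n\}=2^{-n-\K(n)\pm O(1)},
\]
with a constant depending on $\mu$.
\end{prp}

\begin{proof}
The lower bound is Theorem~\ref{thr:dyn} with $\lambda=\mu$. For the upper
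bound, let $u(n)=2^{n-1}\mu\{\alpha:\D(\alpha|\mu)>n\}$. The set being measured
is the union of the $\Gamma_x$ with $\m(x)>2^n\mu(x)$, so $u$ is lower
semicomputable. Summing a geometric series, and then bounding the supremum in
$\D$ by a sum, we get
\[
\sum_nu(n)\leq\int2^{\D(\alpha|\mu)}\,d\mu(\alpha)\leq\sum_x\m(x)\leq1.
\]
By maximality and the coding theorem, $u(n)\leq2^{-\K(n)+O(1)}$.
\end{proof}

\section{Outlier Theorem}

The counting step of this section is that the inclusion probabilities of a
random $N$-element set add up to $N$. This remains true after conditioning on
any event of positive probability, so it can be used repeatedly.

\begin{thr}[Theorem B]
\label{thr:outlier}
Let $A$ be a sampling method and $P=(P_n)$ a uniformly computable sequence of
probability measures on strings. There is a constant $c$ such that, for all
$n,k\in\N$,
\[
\Pr\Big(\max_{x\in A(2^n)}\dbar_n(x|P)>n-k-c\Big)\geq 1-2e^{-2^k}.
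\]
\end{thr}

\begin{proof}
Given $n$, put $N=2^n$ and find a time by which $A(N)$ halts with probability
greater than $1-3^{-N}$. Let $D$ be the output, conditioned on halting by that
time. It takes finitely many values, with rational probabilities computable from
$n$.

We list strings $x_1,x_2,\dots$ as follows. Let $E_i$ be the event that $D$
contains none of $x_1,\dots,x_i$, starting with $i=0$. If $\Pr(E_i)=0$, stop.
Otherwise $\sum_x\Pr(x\in D\mid E_i)=N$, while $\sum_xP_n(x)=1$, so a search
finds a string $x_{i+1}$ with
\begin{equation}
\label{eq:greedy}
\Pr(x_{i+1}\in D\mid E_i)>NP_n(x_{i+1})/2.
\end{equation}
The left side is positive, so $x_{i+1}$ is new and lies in a possible value of
$D$. Hence the list is finite. Put $s_i=P_n\{x_1,\dots,x_i\}$. By
\eqref{eq:greedy},
\begin{equation}
\label{eq:decay}
s_i-s_{i-1}<2/N
\qquad\text{and}\qquad
\Pr(E_i)\leq\prod_{j\leq i}\big(1-NP_n(x_j)/2\big)\leq e^{-Ns_i/2}.
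\end{equation}

Let $t'(x_i|n)=1/\max\{s_i,1/N\}$, and let $t'(x|n)=1$ off the list. This
function is computable. For $r>1$, the set where $t'\geq r$ is either empty or
an initial segment $\{x_1,\dots,x_i\}$ with $s_i\leq1/r$. So $t'$ is a $P$-test,
and $\dbar_n(x|P)\geq\log t'(x|n)-O(1)$. Writing $M=2^k$, it remains to show
that $A(N)$ contains a string with $t'\geq N/(4M)$, except with probability
$2e^{-M}$.

If $M>N$, every string qualifies, because $t'\geq1$. If $M\leq N$, let $i$ be
the first index with $s_i\geq2M/N$, or the last index of the list if there is no
such index. By \eqref{eq:decay}, $s_i\leq4M/N$, so all of $x_1,\dots,x_i$
qualify. Also $\Pr(E_i)\leq e^{-M}$, by \eqref{eq:decay} in the first case and
by the stopping rule in the second. Removing the conditioning, $A(N)$ misses
these strings with probability at most $e^{-M}+3^{-N}\leq2e^{-M}$.
\end{proof}

\subsection{Continuous Sampling Method}

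A continuous sampling method is a randomized algorithm $C$ which, given $N$,
prints $N$ distinct infinite sequences with probability 1. The next statement is
Theorem 5 of \cite{Eps22a}, where the coefficient is $2.5$ in place of $2$.

\begin{thr}
Let $C$ be a continuous sampling method and $\mu=(\mu_n)$ a uniformly computable
sequence of probability measures on $\IS$. There is a constant $c$ such that,
for all $n,k\in\N$,
\[
\Pr\Big(\max_{\alpha\in C(2^n)}\Dbar_n(\alpha|\mu)>n-k-c\Big)\geq1-2e^{-2^k}.
\]
\end{thr}

\begin{proof}
Put $N=2^n$. Search for a length $\ell$ and a time by which, with probability
greater than $1-3^{-N}$, the algorithm $C(N)$ has printed the first $\ell$ bits
of all its sequences and these prefixes are distinct. The search ends, because
the sequences are almost surely infinite and distinct. Let $D$ be the set of
prefixes, conditioned on this event, and let $P_n(x)=\mu_n(\Gamma_x)$ on
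$\ell$-bit strings. Construct $t'$ as in the proof of Theorem~\ref{thr:outlier}.
Then $(\alpha,n)\mapsto t'(\alpha[0..\ell]\,|\,n)$ is a computable $\mu$-test,
and the estimate in that proof shows that it is at least $2^{n-k-2}$ on some
member of $C(N)$, except with probability $2e^{-2^k}$.
\end{proof}

\section{Discussion}

In Theorem~\ref{thr:dyn}, a program $v$ has a budget of $2^{-\|v\|}$ and spends
it on multiplying $\mu$ by $2^n$ over one block. It can therefore afford a block
of measure about $2^{-n-\|v\|}$, which is the claimed bound. Adding the budgets
of all programs is the familiar way of constructing $\m$ itself \cite{LV08}.
Here it makes the constant absolute, a role played in \cite{Eps22a} by
relativization to a shortest program.

Our searches need algorithms for the measures and for the sampling method. We do
not reprove the extensions to uncomputable measures and sampling methods in
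\cite{Eps22a,Eps22b}, or the theorems of \cite{Eps22a} on derandomization and
open sets. Mutual information with the halting sequence appears in the
statements of those results. For Theorem A it is not needed in the proof either.

\end{document}
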